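\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=0.9in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\Mxx}{\mathbb{M}_{xx}}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}

\title{\bf\large Regression Adjustment under Network Interference:\\ A Short Proof of Asymptotic Normality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fan, Leng and Wu showed that the regression-adjusted estimator of the average treatment effect is asymptotically normal when units interfere through a graphon network, and that its asymptotic variance never exceeds that of the difference in means. Their argument rests on an extension of the central limit theorem of Li and Wager. We give a short direct proof, under slightly weaker assumptions, whose only limit theorems are those for i.i.d.\ sums. An algebraic identity removes the random degree from the fraction of treated neighbors, and one variance calculation then removes the graph. The optimality results for fixed linear and nonlinear adjustments follow in a few more lines. We also correct the formula for the variance reduction when the covariates are not centered.
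\end{abstract}

\noindent{\it Keywords:} Central Limit Theorem; Direct Effect; Graphon; Hoeffding Projection; Regression Adjustment

\section{Introduction}

Suppose that $n$ units receive independent treatments $W_i\sim\text{Bernoulli}(\pi)$, $0<\pi<1$, and that each unit has a covariate vector $\z_i\in\mathbb{R}^p$. The units are the vertices of a random graph. The response of unit $i$ is $Y_i=f_i(W_i,\theta_i)$, where $f_i$ is a random function and $\theta_i$ is the fraction of its neighbors that are treated. When degrees are large, $\theta_i$ is close to $\pi$, and the limiting average treatment effect, or direct effect, is
\[
\tau=\E\{f_1(1,\pi)-f_1(0,\pi)\}.
\]

The regression-adjusted estimator $\hat\tau$ fits least squares in each arm and averages the difference of the two fits over the sample. The main theorem of \citet[Theorem 2]{flw} gives its limiting distribution. The difficulty is that the deviations $\theta_i-\pi$, though individually small, are dependent ratios with random denominators, and together they contribute to the limiting variance.

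\subsection{Literature review}

Without interference, the efficiency of this estimator is well understood; see \citet{tsiatis}, \citet{lin} and \citet{liding}. Under graphon interference, the basic result is Theorem 4 of \citet{lw}, a central limit theorem for unadjusted estimators. Its proof conditions on the graph and expands $f_i$ to third order. It bounds a quadratic form by the Hanson--Wright inequality and treats the higher-order terms in a separate proposition. The errors are controlled through the minimum degree and the numbers of common neighbors. Finally, the graph-dependent coefficients of the linear term are replaced by their limits.

\citet{flw} apply that theorem to linear combinations of a vector of dimension $3(p+1)$, use the Cram\'er--Wold device, and reduce six covariance blocks to a scalar. The theorem of Li and Wager assumes uniformly bounded outcome functions, so an extension to unbounded ones is needed; it is asserted there without a written proof.

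Later work builds on the same argument. \citet{pw} take the theorem and the linearization of Li and Wager as inputs to a result for deterministic graphs, and the version for weighted graphs in \citet{weighted} follows their outline. For a different model, a spatial autoregression on a graphon, \citet{ll} handle degree-normalized averages by leaving out a node and applying the Efron--Stein inequality. This suggests a question:
\begin{center}
\textit{Can the limit law of $\hat\tau$ be obtained from second moments and the classical central limit theorem?}
\end{center}

\subsection{Our contributions}

\begin{enumerate}
\item \textbf{An Elementary Linearization.} Lemma~\ref{lem} approximates a sum of smooth functions of the $\theta_i$ by an i.i.d.\ sum, with an explicit error bound. We condition on one unit at a time and never on the graph. Because $|\theta_i-\pi|\le1$, the identity \eqref{eq:ratio} controls the random denominator on every realization, even at an isolated vertex. The proof therefore needs no concentration inequality, minimum degree, inverse moment of a degree, or count of common neighbors.

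\item \textbf{A Self-Contained Proof of the Main Theorem.} One application of the lemma to the normal equations gives the influence function of $\hat\tau$. It has four uncorrelated terms, whose variances are the four terms of the asymptotic variance (Theorem~\ref{th:main}). No result of \citet{flw} or \citet{lw} is used.

\item \textbf{Optimality.} The same lemma yields Theorems 3 and 5 of \citet{flw} (Corollary~\ref{cor}). Their Theorem 6, on a kernel estimator, is a separate statement. We show that it fails for some of the bandwidths it permits (Proposition~\ref{prop}).
\end{enumerate}

The ingredients are classical. Expanding around $\theta_i=\pi$, and the form of the resulting network term, are due to \citet{lw}. \citet{flw} already stop this expansion at second order in their kernel analysis, where they also use projections with the graph held fixed. Identity \eqref{eq:ratio} is the usual linearization of a ratio in survey sampling \citep[Chapter 6]{cochran}. Our variance calculation is the projection argument of \citet{hoeffding}, in the form with edge variables developed by \citet{jn}. What we add is the observation that linearizing the ratio first lets a single projection do all the remaining work.

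\medskip
\noindent\textbf{Notations}. We write $|\cdot|$ for the Euclidean norm, a bar for an average over all $n$ units, and $f_i^{(k)}$ for the $k$th derivative of $f_i$ in its second argument. Put $\x_i=(1,\z_i^\top)^\top$, $\Mxx=\E(\x_1\x_1^\top)$ and $\Sigma=\cov(\z_1)$. For $w\in\{0,1\}$, let $I_{iw}$ be the indicator of $W_i=w$, with mean $\pi_w$; thus $\pi_1=\pi$ and $\pi_0=1-\pi$.

\medskip
\noindent\textbf{Organization}. Section~\ref{sec:reg} states the assumptions and the main theorem. Section~\ref{sec:np} turns to nonlinear adjustments, and Section~\ref{sec:con} concludes. The supplementary material contains the proofs, followed by the one lemma on which they rely.

\section{Regression-based Estimators}\label{sec:reg}

Let $(E_{ij})$ be the adjacency matrix of a simple undirected graph on $\{1,\dots,n\}$. Set $N_i=\sum_{j\ne i}E_{ij}$, $M_i=\sum_{j\ne i}E_{ij}W_j$ and $\theta_i=M_i/N_i$. If $N_i=0$, then $\theta_i$ may be given any value in $[0,1]$.

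\begin{assumption}[Anonymous Interference]\label{a1}
The responses are $Y_i=f_i(W_i,\theta_i)$. The variables $\xi_i=(f_i,\z_i,U_i,W_i)$ are i.i.d., where $U_i$ is uniform on $[0,1]$, and $(f_i,\z_i)$, $U_i$ and $W_i$ are mutually independent.
\end{assumption}

\begin{assumption}[Random Graph]\label{a2}
Given $\xi_1,\dots,\xi_n$, the $E_{ij}$, $i<j$, are independent Bernoulli variables with means $\rho_nh(U_i,U_j)$. Here $h$ is symmetric and measurable, $\rho_nh\le1$, and for positive constants $c_l,c_u$,
\[
0\le h\le c_u,\qquad d(u):=\int_0^1h(u,v)\,dv\ge c_l\ \text{ for all }u,\qquad \sqrt n\rho_n\to\infty .
\]
\end{assumption}

\begin{assumption}[Moment Conditions]\label{a3}
We have $\E|\x_1|^4<\infty$, and $\Mxx$ is invertible. For $w=0,1$, the function $f_1(w,\cdot)$ is twice differentiable on $[0,1]$ and
\[
\E|\x_1f_1(w,\pi)|^2+\E|\x_1f_1^{(1)}(w,\pi)|^2+\E\sup_{u\in[0,1]}|\x_1f_1^{(2)}(w,u)|<\infty .
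\]
\end{assumption}

This is the model of \citet{flw}, and it includes dense and sparse graphs. Two conventions that they use tacitly are written out: $\Mxx^{-1}$ appears in their definition of the regression coefficients, and the independence of $(f_i,\z_i)$ and $U_i$ enters their variance calculation. Our moment condition is weaker than theirs, which asks that $\sup_u|\x_1f_1^{(k)}(w,u)|$ be square integrable for $k=0,1,2,3$.

The estimator is
\[
\hat\tau=\bar\x^\top(\hat\beta_1-\hat\beta_0),\qquad
\hat\beta_w=\Big(\sum_{i=1}^nI_{iw}\x_i\x_i^\top\Big)^{-1}\sum_{i=1}^nI_{iw}\x_iY_i ,
\]
where the inverses exist with probability tending to one. The population coefficients and residuals are
\[
\beta_w=\Mxx^{-1}\E\{\x_1f_1(w,\pi)\},\qquad \varepsilon_{iw}=f_i(w,\pi)-\x_i^\top\beta_w ,
\]
and $\gamma_w$ denotes $\beta_w$ without its intercept. The effect of interference is described by
\[
q(u)=\int_0^1\frac{h(v,u)}{d(v)}\,dv,\qquad
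\eta_i=q(U_i)(W_i-\pi),\qquad
\delta=\E f_1^{(1)}(1,\pi)-\E f_1^{(1)}(0,\pi).
\]
Since $0\le q\le c_u/c_l$, the $\eta_i$ are bounded. They are i.i.d.\ with mean zero and variance $b\pi(1-\pi)$, where $b=\E\{q(U_1)^2\}$.

\begin{theorem}[Asymptotic normality of $\hat\tau$; \citealp{flw}]\label{th:main}
Under Assumptions~\ref{a1}--\ref{a3}, $\sqrt n(\hat\tau-\tau)\overset{d}{\to}N(0,V_{reg})$, where
\begin{equation}\label{eq:V}
V_{reg}=\frac{\E\varepsilon_{11}^2}{\pi}+\frac{\E\varepsilon_{10}^2}{1-\pi}
+(\gamma_1-\gamma_0)^\top\Sigma(\gamma_1-\gamma_0)+b\pi(1-\pi)\delta^2 .
\end{equation}
The asymptotic variance $V_{dim}$ of the difference in means, which is the case $\x_i=1$, satisfies
\begin{equation}\label{eq:gain}
V_{dim}-V_{reg}=\frac{\cov(\z_1,\tilde f_1)^\top\Sigma^{-1}\cov(\z_1,\tilde f_1)}{\pi(1-\pi)}\ge0,
\qquad \tilde f_i=(1-\pi)f_i(1,\pi)+\pi f_i(0,\pi).
\end{equation}
\end{theorem}

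\begin{remark}
Equation (6) of \citet{flw} has $\E(\z_1\z_1^\top)$ where \eqref{eq:gain} has $\Sigma$. The two agree when $\E\z_1=0$, which can be arranged by a translation that leaves $\hat\tau$ unchanged. For uncentered covariates, $\Sigma$ is the correct matrix. For example, if $\z_i\sim N(1,1)$ and $f_i(w,u)=\z_i$, then $V_{reg}=0$ and $V_{dim}=1/\{\pi(1-\pi)\}$, whereas the uncentered formula gives half of this difference.
\end{remark}

\section{Nonparametric Adjustment}\label{sec:np}

For fixed functions $g_1,g_0$, let $\bar g_w=n^{-1}\sum_ig_w(\z_i)$ and
\[
\hat\tau(g_1,g_0)=\bar g_1-\bar g_0
+\frac{\sum_iI_{i1}\{Y_i-g_1(\z_i)\}}{\sum_iI_{i1}}
-\frac{\sum_iI_{i0}\{Y_i-g_0(\z_i)\}}{\sum_iI_{i0}} .
\]

\begin{corollary}\label{cor}
Let Assumptions~\ref{a1}--\ref{a3} hold, let $\E g_w(\z_1)^2<\infty$ for $w=0,1$, and put $\tilde g=(1-\pi)g_1+\pi g_0$. Then $\sqrt n\{\hat\tau(g_1,g_0)-\tau\}\overset{d}{\to}N(0,\tilde V)$, where
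\[
\tilde V=\var\{f_1(1,\pi)-f_1(0,\pi)\}+\frac{\var\{\tilde f_1-\tilde g(\z_1)\}}{\pi(1-\pi)}+b\pi(1-\pi)\delta^2 .
\]
For $g_w(\z_i)=\x_i^\top\beta_w$, we have $\tilde V=V_{reg}$.
\end{corollary}

Only the middle term depends on the adjustment, and it is the variance of an error in predicting $\tilde f_1$. Among linear functions it is minimized by least squares, so $V_{reg}$ is the smallest variance in that class. Among all functions it is minimized by $g_w(\z_1)=\E\{f_1(w,\pi)\mid\z_1\}$. In either case, if $\tilde g^*$ is the optimal $\tilde g$, Pythagoras' theorem gives the excess variance as $\var\{\tilde g(\z_1)-\tilde g^*(\z_1)\}/\{\pi(1-\pi)\}$. These are Theorems 3 and 5 of \citet{flw}.

To attain the second minimum, they propose
\[
\hat\tau_{np}=\frac1n\sum_{i=1}^n\{\hat m_1(\z_i)-\hat m_0(\z_i)\}J_i .
\]
Here $\hat m_w$ is the Nadaraya--Watson fit in arm $w$, with kernel $K$ and bandwidth $\tilde h$. The indicator $J_i$ retains unit $i$ if the kernel density estimate at $\z_i$ exceeds $\tilde b$ in each arm and $1.01\tilde b$ in the pooled sample. Their Theorem 6 states that $\sqrt n(\hat\tau_{np}-\tau)$ has a centered normal limit. For $p=1$ and a second-order kernel, its rate conditions are
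\[
\tilde b\to0,\qquad \tilde h=o(\tilde b),\qquad n\tilde h^2\tilde b^4/\log^2n\to\infty,\qquad n\tilde h^8/\tilde b^4\to0 .
\]
These do not make the smoothing bias negligible, even without interference.

\begin{proposition}\label{prop}
Let $\z_i\sim N(0,1)$ and $f_i(w,u)=w\,m(\z_i)$, where $m\ge0$ is smooth, supported in $[-1,1]$ and not identically zero. Take $K(u)=\frac34(1-u^2)_+$, $\tilde h=n^{-1/7}$ and $\tilde b=1/\log n$. Then $\sqrt n(\hat\tau_{np}-\tau)\to\infty$ in probability.
\end{proposition}

The example meets the rate conditions above and the smoothness and moment conditions of their Assumption 5. It meets their trimming condition because $m$ has compact support. Their Theorem 6 thus needs a further hypothesis, such as undersmoothing. We do not prove a repaired version, and Theorem~\ref{th:main} is unaffected.

\section{Conclusion}\label{sec:con}

To first order, graphon interference adds the single term $\delta\eta_i$ to the influence function of an adjusted estimator, and second moments suffice to show this. Our argument uses the condition $\sqrt n\rho_n\to\infty$, which both \citet{flw} and \citet{lw} impose for inference on $\tau$. Li and Wager also treat unbounded graphons and, after centering at a finite-sample effect, sparser graphs. Part of their machinery serves those cases, which lie outside the theorem considered here. It would be useful to have an equally short proof for them.

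\newpage
\begin{center}
{\large\bf SUPPLEMENTARY MATERIAL}
\end{center}

\section*{Proofs}

Lemma~\ref{lem}, proved at the end, says that for a smooth function $F_i$ determined by $(f_i,\z_i,W_i)$,
\begin{equation}\label{eq:lin}
\frac1{\sqrt n}\sum_{i=1}^nF_i(\theta_i)=\frac1{\sqrt n}\sum_{i=1}^n\big\{F_i(\pi)+\eta_i\,\E F_1'(\pi)\big\}+o_p(1).
\end{equation}
In each application below, its moment hypotheses follow from Assumption~\ref{a3}.

\begin{proof}[Proof of Theorem~\ref{th:main}]
The definition of $\beta_w$ gives $\E(\x_1\varepsilon_{1w})=0$. In particular $\E\varepsilon_{1w}=0$, so $\tau=(\E\x_1)^\top(\beta_1-\beta_0)$.

\medskip\noindent\textbf{Step 1 (influence function).}
Fix $w$ and let $F_i(u)=I_{iw}\x_i\{f_i(w,u)-\x_i^\top\beta_w\}/\pi_w$. The normal equations read
\[
\sqrt n(\hat\beta_w-\beta_w)=G_w^{-1}S_w,\qquad
G_w=\frac1{n\pi_w}\sum_iI_{iw}\x_i\x_i^\top,\qquad
S_w=\frac1{\sqrt n}\sum_iF_i(\theta_i).
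\]
By \eqref{eq:lin}, applied to each coordinate,
\[
S_w=\frac1{\sqrt n}\sum_i\Big[\frac{I_{iw}}{\pi_w}\x_i\varepsilon_{iw}+\eta_i\,\E\{\x_1f_1^{(1)}(w,\pi)\}\Big]+o_p(1).
\]
The summands are i.i.d., centered and square integrable, so $S_w=O_p(1)$. Since $(\E\x_1)^\top$ is the first row of $\Mxx$, the law of large numbers gives $\bar\x^\top G_w^{-1}\overset{p}{\to}(\E\x_1)^\top\Mxx^{-1}=(1,0,\dots,0)$. Hence $\sqrt n\,\bar\x^\top(\hat\beta_w-\beta_w)$ equals the first coordinate of $S_w$, up to $o_p(1)$. Substituting into
\[
\hat\tau-\tau=\bar\x^\top(\hat\beta_1-\beta_1)-\bar\x^\top(\hat\beta_0-\beta_0)+(\gamma_1-\gamma_0)^\top(\bar\z-\E\z_1),
\]
we obtain $\sqrt n(\hat\tau-\tau)=n^{-1/2}\sum_i\psi_i+o_p(1)$, where
\begin{equation}\label{eq:psi}
\psi_i=\frac{W_i\varepsilon_{i1}}{\pi}-\frac{(1-W_i)\varepsilon_{i0}}{1-\pi}+(\gamma_1-\gamma_0)^\top(\z_i-\E\z_1)+\delta\eta_i .
\end{equation}

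\noindent\textbf{Step 2 (limit law).}
The four terms of \eqref{eq:psi} are centered and pairwise uncorrelated. The first two have product zero. Each of them is uncorrelated with the third because $\E(\x_i\varepsilon_{iw})=0$. The first three have mean zero given $(U_i,W_i)$, and the fourth is a function of $(U_i,W_i)$. Adding their variances gives \eqref{eq:V}. As the $\psi_i$ are i.i.d., the classical central limit theorem proves the first assertion.

\medskip\noindent\textbf{Step 3 (variance reduction).}
Write $\|v\|^2=v^\top\Sigma v$. From $\E(\x_1\varepsilon_{1w})=0$ we get
\[
\var f_1(w,\pi)=\E\varepsilon_{1w}^2+\|\gamma_w\|^2,\qquad \cov\{\z_1,f_1(w,\pi)\}=\Sigma\gamma_w .
\]
Subtracting \eqref{eq:V} from its version for $\x_i=1$ therefore gives
\[
V_{dim}-V_{reg}=\frac{\|\gamma_1\|^2}{\pi}+\frac{\|\gamma_0\|^2}{1-\pi}-\|\gamma_1-\gamma_0\|^2
=\frac{\|(1-\pi)\gamma_1+\pi\gamma_0\|^2}{\pi(1-\pi)} .
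\]
Finally, $\Sigma$ is invertible because $\Mxx$ is, and $(1-\pi)\gamma_1+\pi\gamma_0=\Sigma^{-1}\cov(\z_1,\tilde f_1)$. This is \eqref{eq:gain}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Adding constants to $g_1$ and $g_0$ changes neither the estimator nor $\tilde V$. We may thus assume that $e_{iw}=f_i(w,\pi)-g_w(\z_i)$ has mean zero. Apply \eqref{eq:lin} to $F_i(u)=I_{iw}\{f_i(w,u)-g_w(\z_i)\}/\pi_w$. Both sides are $O_p(1)$, and $\sum_iI_{iw}/(n\pi_w)\overset{p}{\to}1$. Hence $\hat\tau(g_1,g_0)$ has influence function
\begin{align*}
&\frac{W_ie_{i1}}{\pi}-\frac{(1-W_i)e_{i0}}{1-\pi}+\{g_1(\z_i)-g_0(\z_i)-\tau\}+\delta\eta_i\\
&\qquad=\{f_i(1,\pi)-f_i(0,\pi)-\tau\}+\frac{W_i-\pi}{\pi(1-\pi)}\{\tilde f_i-\tilde g(\z_i)\}+\delta\eta_i .
\end{align*}
On the second line, the two expressions in braces are centered and independent of $(U_i,W_i)$. The three terms are therefore uncorrelated, and their variances sum to $\tilde V$. When $g_w(\z_i)=\x_i^\top\beta_w$, the first line is \eqref{eq:psi}.
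\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop}]
Let $\phi$ be the standard normal density and let $g\in\{1,m\}$. Let $R_j$ be any one of $W_j/\pi$, $(1-W_j)/(1-\pi)$ and $1$. Given $\z_i$, the summands below with $j\ne i$ are independent, and all summands are $O(1/\tilde h)$. Hoeffding's inequality and a union bound give, uniformly in $i$,
\begin{align*}
\frac1n\sum_j\frac1{\tilde h}K\Big(\frac{\z_j-\z_i}{\tilde h}\Big)R_jg(\z_j)
&=\int K(u)(g\phi)(\z_i+\tilde hu)\,du+O_p\Big(\frac{\sqrt{\log n}}{\sqrt n\,\tilde h}\Big)\\
&=(g\phi)(\z_i)+\frac{\tilde h^2}{10}(g\phi)''(\z_i)+o_p(\tilde h^2),
\end{align*}
where we used $\int u^2K(u)\,du=1/5$ and $\tilde h=n^{-1/7}$. With probability tending to one, no unit with $|\z_i|\le2$ is trimmed. Uniformly over these units, $\hat m_0(\z_i)=0$ and
\[
\hat m_1(\z_i)=m(\z_i)+\frac{\tilde h^2}{10}\,\frac{(m\phi)''-m\phi''}{\phi}(\z_i)+o_p(\tilde h^2).
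\]
Units with $|\z_i|>2$ contribute zero. Averaging, and using $n^{-1/2}=o(\tilde h^2)$ and $\int(m\phi)''=0$, we find
\[
\frac{\hat\tau_{np}-\tau}{\tilde h^2}\overset{p}{\to}\frac1{10}\int m(z)(1-z^2)\phi(z)\,dz>0 .
\]
The claim follows because $\sqrt n\,\tilde h^2\to\infty$.
\end{proof}

\section*{Lemmas}

\begin{lemma}\label{lem}
Let Assumptions~\ref{a1} and~\ref{a2} hold, and put $\lambda_n=c_l(n-1)\rho_n$ for $n\ge2$. Let $F_i(u)=F(f_i,\z_i,W_i;u)$ be real valued and twice differentiable in $u\in[0,1]$. Set $a_i=F_i'(\pi)$ and $L_i=\sup_u|F_i''(u)|$, and suppose that $\E a_1^2$ and $\E L_1$ are finite. Then
\[
\E\bigg|\frac1{\sqrt n}\sum_{i=1}^n\big\{F_i(\theta_i)-F_i(\pi)-\eta_i\,\E a_1\big\}\bigg|
\le\frac{3\sqrt n}{\lambda_n}\,\E(L_1+|a_1|)+\Big(\frac{\E a_1^2}{2\lambda_n}\Big)^{1/2}.
\]
Since $\lambda_n/\sqrt n\to\infty$, the bound tends to zero and \eqref{eq:lin} holds.
\end{lemma}

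\begin{proof}
\textbf{Step 1 (removing the denominator).}
Let $\nu_i=\E(N_i\mid\xi_i)=(n-1)\rho_nd(U_i)\ge\lambda_n$, and put
\[
A_i=\frac1{\nu_i}\sum_{j\ne i}E_{ij}(W_j-\pi),\qquad B_i=1-\frac{N_i}{\nu_i}.
\]
We have $\nu_iA_i=N_i(\theta_i-\pi)$, including when $N_i=0$. Equivalently,
\begin{equation}\label{eq:ratio}
\theta_i-\pi=A_i+(\theta_i-\pi)B_i .
\end{equation}
Using $|\theta_i-\pi|\le1$ on the right gives $|\theta_i-\pi|\le|A_i|+|B_i|$. By Taylor's theorem and a second use of \eqref{eq:ratio},
\[
|F_i(\theta_i)-F_i(\pi)-a_iA_i|
\le L_i(\theta_i-\pi)^2+|a_i|\,|\theta_i-\pi|\,|B_i|
\le(L_i+|a_i|)(|A_i|+|B_i|)^2 .
\]
Given $\xi_i$, the pairs $(E_{ij},W_j)$, $j\ne i$, are i.i.d., and their two coordinates are independent Bernoulli variables with means $\rho_nd(U_i)$ and $\pi$. Thus $\E(A_i^2\mid\xi_i)=\pi(1-\pi)/\nu_i$ and $\E(B_i^2\mid\xi_i)\le1/\nu_i$, so $\E\{(|A_i|+|B_i|)^2\mid\xi_i\}\le3/\lambda_n$. As $L_i$ and $a_i$ are functions of $\xi_i$,
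\begin{equation}\label{eq:s1}
\E|F_i(\theta_i)-F_i(\pi)-a_iA_i|\le\frac{3\,\E(L_1+|a_1|)}{\lambda_n}.
\end{equation}

\noindent\textbf{Step 2 (removing the graph).}
For $i\ne j$, let $X_{ij}=a_iE_{ij}/\nu_i$. Since $a_i$ is independent of $U_i$,
\[
\E(X_{ij}\mid\xi_j)=\frac{q(U_j)\,\E a_1}{n-1},\qquad
\E X_{ij}^2=\E\frac{a_i^2}{(n-1)\nu_i}\le\frac{\E a_1^2}{(n-1)\lambda_n}.
\]
With $T_{ij}=\{X_{ij}-\E(X_{ij}\mid\xi_j)\}(W_j-\pi)$, the first formula gives
\[
\sum_i(a_iA_i-\eta_i\,\E a_1)=\sum_{i<j}(T_{ij}+T_{ji}).
\]
By construction, $\E(T_{ij}\mid\xi_j)=0$. Because $W_j$ is independent of $(\xi_i,U_j,E_{ij})$, we also have $\E(T_{ij}\mid\xi_i)=0$ and $\E T_{ij}^2\le\pi(1-\pi)\E X_{ij}^2\le\E X_{ij}^2/4$.

It follows that the terms $T_{ij}+T_{ji}$, $i<j$, are uncorrelated. Indeed, two terms with no common index are independent. Two terms with exactly one common index $k$ are independent given $\xi_k$, and both have conditional mean zero. Therefore
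\begin{equation}\label{eq:s2}
\E\Big\{\sum_i(a_iA_i-\eta_i\,\E a_1)\Big\}^2=\binom n2\E(T_{12}+T_{21})^2\le\binom n2\E X_{12}^2\le\frac{n\,\E a_1^2}{2\lambda_n}.
\end{equation}
Sum \eqref{eq:s1} over $i$, add the square root of \eqref{eq:s2}, and divide by $\sqrt n$.
\end{proof}

\end{document}
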